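\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Coding at Capacity on Abstract Spaces: Exact Feedback Codes for Channels without Input Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that, with noiseless feedback, a single code can operate at exactly the directed information rate. The channel has Polish alphabets and depends on the present input and on past outputs. For every stationary ergodic input distribution with finite positive directed information rate, an i.i.d.\ source of exactly that entropy is transmitted by a causal time-invariant encoder and recovered almost surely from the infinite output sequence. The noiseless case is Sinai's factor theorem. On a discrete memoryless channel, the error probability at capacity can be made $O(d^{-1/2}\log^2 d)$ at delay $d$, and the exponent is optimal if the source or the channel has positive dispersion. Without feedback, no stationary code attains the capacity of such a channel unless it contains a noiseless channel of equal capacity. Attainment also fails, even with feedback, for Gaussian noise with a nonconstant, strictly positive rational spectrum. A dual attainment theorem holds for lossy compression with feedforward.
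\end{abstract}

\section{Introduction}
Let $X_0^n$ and $Y_0^n$ be the input and output of a channel used with feedback. The directed information between them is \cite{marko,massey}
\begin{equation*}
I(X_0^n\to Y_0^n)\triangleq\sum_{i=0}^n I(X_0^i;Y_i|Y_0^{i-1}).
\end{equation*}
Its maximum per unit time gives the feedback capacity of large classes of channels \cite{tatikonda,kim08}. Its minimum gives the rate distortion function of sources with feedforward \cite{venkat}. Charalambous and Stavrou \cite{cs12} studied directed information on Polish spaces and asked when its extrema are attained by \emph{distributions}. The operational counterpart is whether they are attained by \emph{codes}. Coding theorems leave this open, since they provide a different code for each rate below capacity and each error probability.

\noindent{\bf Stationary Codes.} A time-invariant code acts on infinite sequences, so it can have error probability zero. Gray, Ornstein and Dobrushin \cite{god} and Kieffer \cite{kieffer} constructed such codes for sources whose entropy is strictly below capacity. For a noiseless channel, the case of equality is the subject of the theorems of Sinai \cite{sinai} and Ornstein \cite{ornstein}. We know of no corresponding result for noisy channels. In lossy compression, the i.i.d.\ Gaussian source has no optimal stationary code \cite{mao}.

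\noindent{\bf Sequential Feedback Schemes.} Horstein's scheme \cite{horstein} and posterior matching \cite{sf11,sf16} convey $n(C-\epsilon)$ nats of a message known in advance in $n$ channel uses. Causally arriving data are treated, at rates below capacity, in \cite{sahai,lalitha}. At rate exactly $C$, the backlog of undelivered information behaves like a reflected random walk without drift. If symbols are served in order of arrival, their delay then grows without bound.

Four questions are considered here.
\begin{itemize}
\item[1.] Is the directed information rate of a stationary input distribution the rate of a single code with error probability zero?
\item[2.] Which sources can be sent at exactly capacity, and is feedback needed?
\item[3.] How fast can the error probability at capacity decay with the delay?
\item[4.] Is the rate distortion function with feedforward attained by a code?
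\end{itemize}
The main result, Theorem~\ref{main}, answers Question 1 positively for channels on Polish spaces which depend on the present input and on past outputs. It assumes that the output is ergodic and that the rate is positive and finite. It needs no continuity, compactness or mixing. Theorem~\ref{gauss} shows that dependence on past inputs can prevent attainment. Theorems~\ref{dmc} and \ref{delay} answer Questions 2 and 3 for discrete memoryless channels, the latter up to logarithmic factors when the dispersion is positive. Thus feedback, which does not increase the capacity of a binary symmetric channel, decides whether that capacity is attained. Theorem~\ref{ff} answers Question 4 positively whenever a stationary minimizing test channel of finite positive rate exists.

The encoder combines posterior matching with last-in first-out arithmetic coding \cite{rissanen}. Each new symbol becomes the most significant digit of the message point. Occasionally insertion pauses and the decoder catches up. A pause costs no rate, because older symbols keep the channel fully used. Last-in first-out matching at zero drift goes back to Meshalkin \cite{meshalkin}. The use of markers \cite{ks} and of Baire category \cite{bks} also comes from ergodic theory.

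Section~\ref{sec2} defines the codes and constructs the encoder. Section~\ref{sec3} derives its properties and proves the main result. Section~\ref{sec4} treats the extremum problems.

\section{Causal Channels and Stationary Codes on Abstract Spaces}\label{sec2}
The alphabets ${\cal X}$ and ${\cal Y}$ are Polish spaces, time runs over $\mathbb Z$, and logarithms are natural. Write $\bY=(Y_t)_{t\in\mathbb Z}$, $Y^t=(\ldots,Y_{t-1},Y_t)$ and $Y_s^t=(Y_s,\ldots,Y_t)$. Let $T$ be the shift, and let $\Omega$ be the space of output pasts. Entropy rates are denoted by $H(\bM)$, $H(\bY)$.

\noindent{\bf Forward Channel.} A channel is a stochastic kernel $q(dy|x,\omega)$, where $x\in{\cal X}$ is the present input and $\omega\in\Omega$ is the output past. It is memoryless if it does not depend on $\omega$.

\noindent{\bf Stationary Input Distribution.} This is a kernel $p(dx|\omega)$, together with a stationary ergodic law $\nu$ of $\bY$, such that
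\begin{equation*}
\nu(dy|\omega)\triangleq\int q(dy|x,\omega)\,p(dx|\omega)
\end{equation*}
is a version of the conditional law of $Y_0$ given $Y^{-1}=\omega$. The law of $Y^{-1}$ is also denoted by $\nu$. If the inputs are drawn from $p$, the directed information per letter, given the initial past, is
\begin{equation*}
\II=\II(p,\nu)\triangleq I(X_0;Y_0|Y^{-1})=\int\DD\big(q(\cdot|x,\omega)\,\|\,\nu(\cdot|\omega)\big)\,p(dx|\omega)\,\nu(d\omega).
\end{equation*}

\noindent{\bf Exact Codes.} Let $\bM$ be a stationary ergodic source with a finite alphabet. An \emph{exact code} for $\bM$ is a stationary ergodic joint law of $(\bM,\bX,\bY)$ which satisfies the following conditions.

\noindent{\bf C1}: Given $(\bM,X^t,Y^{t-1})$, the output $Y_t$ has law $q(\cdot|X_t,Y^{t-1})$.

\noindent{\bf C2}: $M_t=g(T^t\bY)$ a.s., for a measurable map $g$.

\noindent Its rate is $H(\bM)$. The definition admits randomized and anticipative encoders. An exact code for an i.i.d.\ source is \emph{causal} if it also satisfies

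\noindent{\bf C3}: $X_t=f(M^t,Y^{t-1})$ a.s., for a measurable map $f$, and $(M_s)_{s>t}$ is independent of $(M^t,Y^t)$.

Let $e(d)$ be the least error probability in estimating $M_t$ from $Y^{t+d}$. It does not depend on $t$, and {\bf C2} is equivalent to $e(d)\to0$. Zero error after a finite delay is not required.

Suppose the source is i.i.d., and {\bf C1}, {\bf C2} and the independence in {\bf C3} hold. Then $nH(\bM)=I(M_1^n;Y_1^n|Y^0)+H(M_1^n|Y^n)$, and
\begin{equation}\label{equiv}
H(M_1^n|Y^n)\le\sum_{d=0}^{n-1}H(M_0|Y^d)=o(n).
\end{equation}
The chain rule and {\bf C1} now give the converse
\begin{equation}\label{conv}
H(\bM)\le I(\bM;Y_0|Y^{-1})\le I(X_0;Y_0|Y^{-1}).
\end{equation}

\noindent{\bf The Encoder.} Fix $(p,\nu)$ with $0<\II<\infty$. Fix a strictly positive distribution $\pi$ on a finite ordered set, with $H(\pi)=\II$. The encoder has four components.

\noindent{\bf i)} \emph{Ordering of the inputs.} Since $\II>0$, a countable algebra generating the Borel sets of ${\cal Y}$ contains a set ${\cal A}$ for which
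\[
\delta(x,\omega)\triangleq q({\cal A}|x,\omega)-\nu({\cal A}|\omega)
\]
is not a.s.\ zero. It has mean zero under $p(\cdot|\omega)$. Hence, for some $\gamma\in(0,1/2)$, the set
\[
\Gamma\triangleq\{\omega:\ p(\delta\le-\gamma\,|\,\omega)\ge\gamma,\ \ p(\delta\ge\gamma\,|\,\omega)\ge\gamma\}
\]
has $\nu(\Gamma)>0$. Give $x$ the label $0,1,2$ or $3$ according as $\delta\le-\gamma$, $-\gamma<\delta\le0$, $0<\delta<\gamma$ or $\delta\ge\gamma$. Add to this label the image of $x$ under a fixed Borel injection of ${\cal X}$ into $(0,1)$. Let $\psi(u,\omega)$ be the input at which the sum equals its $u$-quantile under $p(\cdot|\omega)$, or a fixed input if there is none. Then $\psi$ is jointly measurable. The map $\psi(\cdot,\omega)$ carries Lebesgue measure on $[0,1]$ to $p(\cdot|\omega)$ and runs through the four classes in order.

\noindent{\bf ii)} \emph{Posterior matching maps.} Since $\II<\infty$, the measure $q(dy|\psi(u,\omega),\omega)$ has, for almost all $(u,\omega)$, a jointly measurable density $\lambda(u|\omega,y)$ with respect to $\nu(dy|\omega)$. Its integral over $u$ is $1$ for almost all $(\omega,y)$; put $\lambda=1$ for the others. The map
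\[
F_t(u)\triangleq\int_0^u\lambda(v|Y^t)\,dv
\]
is continuous and nondecreasing from $[0,1]$ onto itself.

\noindent{\bf iii)} \emph{Insertion maps.} For a source letter $\ell$, put $K_\ell(u)\triangleq\sum_{\ell'<\ell}\pi(\ell')+\pi(\ell)u$.

\noindent{\bf iv)} \emph{Schedule.} A schedule is a Borel set $O\subset\Omega$ with $\nu(O)>0$. Time $t$ is \emph{open} if $Y^{t-1}\in O$, and \emph{closed} otherwise. Let $\sigma_t$ be the last open time not exceeding $t$. It is finite a.s.

The encoder keeps a register $U_t\in[0,1]$, and inserts all waiting symbols at each open time:
\begin{equation}\label{enc}
X_t=\psi(U_t,Y^{t-1}),\qquad
U_{t+1}=\begin{cases}K_{M_{t+1}}\circ\cdots\circ K_{M_{\sigma_t+1}}\big(F_t(U_t)\big),&t+1\text{ open},\\ F_t(U_t),&t+1\text{ closed}.\end{cases}
\end{equation}
Schedules are identified modulo null sets and given the metric $\nu(O\triangle O')$.

\begin{theorem}\label{law}
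For each schedule $O$, the recursion \eqref{enc} has a stationary law $\PP_O$ with the following properties.
\begin{itemize}
\item[1)] $\bY$ has law $\nu$. Given $Y^{t-1}$, the register $U_t$ is uniform and independent of $(M_{\sigma_t+i})_{i\ge1}$, which is i.i.d.\ $\pi$.
\item[2)] $\bM$ is i.i.d.\ $\pi$, and $(M_s)_{s>t}$ is independent of $(M^t,U^t,Y^t)$. Given $(\bM,U^t,Y^{t-1})$, the output $Y_t$ has law $q(\cdot|X_t,Y^{t-1})$.
\item[3)] Let $r\ge0$. On the event that $O$ and $O'$ have the same open times in $[\sigma_0,r]$, the laws of $(Y^r,U_0^r,(M_s)_{s\ge1})$ under $\PP_O$ and $\PP_{O'}$ coincide. This law is therefore continuous in $O$, in total variation.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
1) The recursion and the channel make $\Sigma_t=(Y^{t-1},U_t,(M_{\sigma_t+i})_{i\ge1})$ a time-homogeneous Markov chain. Suppose $\Sigma_t$ has the stated law. Then $Y_t$ has conditional law $\nu(\cdot|Y^{t-1})$. Given $Y^t$, the register has the continuous distribution function $F_t$, and the unused symbols are still i.i.d.\ and independent of it. So $F_t(U_t)$ is uniform given $Y^t$. If $V$ is uniform and $M\sim\pi$ is independent of it, then $K_M(V)$ is uniform. The number of inserted symbols is determined by $Y^t$. Hence $\Sigma_{t+1}$ has the stated law. Let $\PP_O$ be the two-sided stationary chain with this invariant law.

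2) Since $\sigma_t\le t$, part 1) shows that $(M_s)_{s>t}$ is i.i.d.\ for every $t$. For $t'\le t$, this sequence is independent of $(Y^{t'-1},U_{t'},M_{\sigma_{t'}+1}^t)$, and it is not used in producing $U_{t'}^t$ and $Y_{t'}^t$. Letting $t'\to-\infty$ gives the independence. The last claim is the Markov property, because $(\Sigma_s)_{s\le t}$ determines $\bM$.

3) On this event, both laws arise from the same conditional law of $\Sigma_0$ by the same transitions. For any $i$, its complement has probability at most $\nu(\sigma_0<-i)+(r+i+1)\nu(O\triangle O')$.
\end{IEEEproof}

The system can be started at time $0$ by drawing the past $Y^{-1}$, the register and the waiting symbols as in 1). The symbols $M_1,M_2,\ldots$ then have the stationary performance. For a memoryless channel, $Y^{-1}$ is only a public initial condition.

\section{Properties of the Encoder and Exact Decoding}\label{sec3}
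\subsection{Growth of Uncertainty and Decoding in a Pause}
Fix an integer $k\ge0$. For $t\ge0$ let
\[
Z\triangleq\lfloor2^kU_0\rfloor,\qquad B_t\triangleq(Z,M_{\sigma_0+1}^{\sigma_t}).
\]
For each possible value $\beta$ of $B_t$, apply the maps in \eqref{enc} to the closed dyadic interval named by $\beta$. The resulting intervals $J_t(\beta)$ depend only on $Y^{t-1}$, have disjoint interiors, and cover $[0,1]$. Moreover $U_t\in J_t(B_t)$. By Theorem~\ref{law},
\begin{equation}\label{post}
\PP_O(B_t=\beta\,|\,Y^{t-1})=|J_t(\beta)|.
\end{equation}
Let $\hat B_t$ be the first value whose interval is longest. The uncertainty of the decoder is $A_t\triangleq-\log|J_t(B_t)|$.

Put $\jmath_t\triangleq-\log\pi(M_t)$, let $b$ be its largest value, and put $\imath_t\triangleq\log\lambda(U_t|Y^t)$. For $a\ge0$ define
\begin{align*}
\imath^a_t&\triangleq\log\inf\Big\{\frac{|F_t(J)|}{|J|}:\ J\subset[0,1]\text{ a closed interval},\ U_t\in J,\ 0<|J|\le e^{-a}\Big\},\\
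\Delta^a_r&\triangleq\max_{0\le s\le t\le r}\sum_{i=s}^{t-1}(\jmath_{i+1}-\imath_i^a),\qquad w_r\triangleq\max_{0\le t\le r}(t-\sigma_t).
\end{align*}
By continuity of $F_t$, the infimum can be taken over countably many intervals, so it is measurable. The law of $(U_t,Y^t)$, and hence of $\imath_t^a$, does not depend on $O$. Smoothed derivatives and a maximal inequality were used for posterior matching in \cite{sf16}, and a reordering of the inputs in \cite{sf11}.

Finally, put $\rho\triangleq\sqrt{1-\gamma^4}$ and $c\triangleq\frac14\nu(\Gamma)\log(1/\rho)$. Say that $r$ \emph{starts an $m$-pause} if the times $r+1,\ldots,r+m$ are closed, and $Y^{t-1}\in\Gamma$ for at least $\nu(\Gamma)m/2$ of the times $t=r,\ldots,r+m-1$.

\begin{theorem}\label{est}
For every schedule the following hold.
\begin{itemize}
\item[1)] $\imath_0^a$ is integrable, and $\EE\,\imath_0^a\uparrow\II$ as $a\to\infty$.
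\item[2)] If $a\ge k\log2$, then $A_r\le a+bw_r+\Delta_r^a$ for all $r\ge0$.
\item[3)] For all $r\ge0$ and $m\ge1$,
\[
\PP_O\big(r\text{ starts an $m$-pause},\ A_r\le cm,\ \hat B_{r+m}\ne B_r\big)\le e^{-cm}.
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
1) Condition on $Y^0$. Then $U_0$ has the absolutely continuous law $\mu=dF_0$, so Lebesgue's differentiation theorem gives $\imath_0^a\uparrow\imath_0$ a.s. Every point where $\imath_0^0<-z$ lies in a relatively open interval $J$ with $\mu(J)<e^{-z}|J|$. A compact set of such points has a finite cover by such intervals in which no point is covered more than twice. Hence $\PP(\imath_0^0<-z)\le2e^{-z}$. Since $\imath_0$ is integrable with mean $\II$, monotone convergence applies.

2) The interval $J_t(B_t)$ has a subinterval of length $e^{-\max(A_t,a)}$ containing $U_t$. Inserting $M_i$ multiplies lengths by $e^{-\jmath_i}$. Therefore
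\[
A_{t+1}\le\max(A_t,a)-\imath_t^a+\sum_{\sigma_t<i\le\sigma_{t+1}}\jmath_i.
\]
We have $A_0=k\log2\le a$. If $A_r>a$, sum this inequality from the last time $s<r$ with $A_s\le a$. The symbols with $\sigma_s<i\le s$ contribute at most $bw_r$, and the remaining terms at most $\Delta_r^a$.

3) Put $\phi(v)=\sqrt{v(1-v)}$. Fix a typical $Y^{t-1}=\omega$ and $v\in(0,1)$. Let $Q_-$ and $Q_+$ be the laws of $Y_t$ given $U_t\le v$ and given $U_t>v$. Their densities with respect to $\nu(\cdot|\omega)$ are $F_t(v)/v$ and $(1-F_t(v))/(1-v)$. The standard bound on the Bhattacharyya coefficient gives
\[
\EE[\phi(F_t(v))\,|\,\omega]=\phi(v)\int\sqrt{dQ_-\,dQ_+}\le\phi(v)\sqrt{1-\big(Q_+({\cal A})-Q_-({\cal A})\big)^2}.
\]
Here
\[
Q_+({\cal A})-Q_-({\cal A})=\frac{\eta(v)}{v(1-v)},\qquad\eta(v)\triangleq-\int_0^v\delta(\psi(u,\omega),\omega)\,du.
\]
By the ordering in {\bf i)}, $\eta$ is first nondecreasing and then nonincreasing, and $\eta(0)=\eta(1)=0$. If $\omega\in\Gamma$, its slope is at least $\gamma$ on $[0,\gamma]$ and at most $-\gamma$ on $[1-\gamma,1]$. In that case $\eta(v)\ge\gamma\min(v,1-v,\gamma)\ge\gamma^2v(1-v)$. Thus the conditional expectation is always at most $\phi(v)$, and it is at most $\rho\,\phi(v)$ on $\Gamma$.

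Let $v_r\in[0,1]$ be determined by $Y^{r-1}$, and put $v_{t+1}=F_t(v_t)$. Then
\[
\phi(v_t)\,\rho^{-\#\{i:\ r\le i<t,\ Y^{i-1}\in\Gamma\}}
\]
is a supermartingale. Since $\rho^{\nu(\Gamma)m/2}=e^{-2cm}$, it follows that
\begin{equation}\label{zoom}
\EE[\phi(v_{r+m});\ r\text{ starts an $m$-pause}]\le\tfrac12e^{-2cm}.
\end{equation}
The pause event is determined by $Y^{r+m-1}$. On it, $B_{r+m}=B_r$, and the endpoints of the intervals $J_t(\beta)$ move as $v_t$ does. If $\beta\ne\hat B_{r+m}$, then $J_{r+m}(\beta)=[v,v']$ has length at most $1/2$. This implies
\[
v'-v\le\min(v,1-v)+\min(v',1-v')\le\phi(v)+\phi(v').
\]
At most $e^{cm}$ values $\beta$ have $|J_r(\beta)|\ge e^{-cm}$. Apply \eqref{post} at time $r+m$, and sum \eqref{zoom} over the endpoints of these intervals.
\end{IEEEproof}

\subsection{Existence of Exact Codes}
\begin{theorem}\label{main}
Let $q(dy|x,\omega)$ be a channel on Polish spaces, and let $(p,\nu)$ be a stationary input distribution with $0<\II(p,\nu)<\infty$. Let $\pi$ be any distribution on a finite set with $H(\pi)=\II(p,\nu)$. Then the i.i.d.\ $\pi$ source has a causal exact code. In this code $\bY$ has law $\nu$, and $X_t$ has law $p(\cdot|Y^{t-1})$ given $Y^{t-1}$.
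\end{theorem}

\begin{IEEEproof}
The schedules form an open subset of a complete metric space, so Baire's theorem applies. We show that a residual set of schedules gives the required code.

\emph{Step 1: Adding rare long pauses.} Fix a schedule $O$, a set ${\cal G}\subset O$ of positive measure, and $0<\epsilon<\nu(O)/2$. Let $n\to\infty$ and put $m=\lfloor\epsilon n\rfloor$.

The law $\nu$ is aperiodic, because a periodic output has $\II=0$. Rokhlin's lemma gives a set of measure at most $1/n$ which is visited at one of the times $0,\ldots,n-1$ with probability at least $1-1/n$. Approximate it within $1/n^2$ by a set depending on finitely many coordinates, and shift that set so that it depends only on the past. For each visit to the resulting set, \emph{mark} the first time $t$, at or after the visit, with $Y^{t-1}\in{\cal G}$.

Whether $t$ is marked is determined by $Y^{t-1}$. Marks are no more frequent than visits, so a given time is marked with probability at most $2/n$. Let $r$ be the first nonnegative marked time. Since ${\cal G}$ is visited during $[n,2n]$ with probability tending to one, $\nu(r\le2n)\to1$.

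Obtain $O_n$ from $O$ by closing the $m$ times after each mark. Then $\nu(O\triangle O_n)\le2\epsilon$. With $\sigma_0$ computed from $O$, put
\[
G_n\triangleq\{\sigma_0\ge-m,\ \text{no mark in }[-2m,m],\ r\le2n\},\qquad\text{so that}\quad\nu(G_n^c)\le6\epsilon+o(1).
\]
On $G_n$, the two schedules agree on $[\sigma_0,r]$, and $r$ is an open time exceeding $m$. Two facts follow.
\begin{itemize}
\item[a)] On $G_n$, the laws of $(r,Y^r,U_0^r,(M_s)_{s\ge1})$ under $\PP_O$ and $\PP_{O_n}$ coincide. This is Theorem~\ref{law}, part 3), applied to each value of $r$.
\item[b)] On $G_n$, outside an event of probability $o(1)$, the time $r$ starts an $m$-pause of $O_n$. Indeed, by the ergodic theorem, with probability tending to one every block of $m$ times in $[0,3n]$ has at least $\nu(\Gamma)m/2$ visits to $\Gamma$.
\end{itemize}

\emph{Step 2: A law of large numbers.} The law $\PP_O$ is not yet known to be ergodic. Fix a measurable function $\chi$ with values in $[0,1]$, and put
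\[
\xi_l\triangleq\frac1l\sum_{t=0}^{l-1}\chi(U_t,Y^t),\qquad\xi_\infty\triangleq\lim_l\xi_l.
\]
Their common mean $\bar\chi$ does not depend on $O$. Since $\xi_\infty$ is the conditional expectation of $\xi_l$ given the invariant events,
\[
\Phi(O)\triangleq\EE_O|\xi_\infty-\bar\chi|=\inf_l\EE_O|\xi_l-\bar\chi|.
\]
By Theorem~\ref{law}, part 3), $\Phi$ is upper semicontinuous. We show that it takes arbitrarily small values near every $O$.

At an open time $t$ no symbol is waiting. By Theorem~\ref{law}, the past and the future of the process $(U_s,Y^s)$ are then conditionally independent given $(U_t,Y^{t-1})$. Both the forward and the backward averages converge to $\xi_\infty$. Hence there is a measurable $h$, with values in $[0,1]$, such that $\xi_\infty=h(U_t,Y^{t-1})$ at all open times, $\PP_O$-a.s.

Let $h_k(z,\omega)$ be the average of $h(\cdot,\omega)$ over the $z$th dyadic interval of length $2^{-k}$. Choose $k$ so that
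\[
{\cal G}\triangleq\Big\{\omega\in O:\int_0^1\big|h(u,\omega)-h_k(\lfloor2^ku\rfloor,\omega)\big|\,du\le\epsilon\Big\}
\]
has positive measure. Choose $l$ with $\EE_O|\xi_l-\xi_\infty|\le\epsilon$. Apply Step 1 with this ${\cal G}$, and put $\zeta=h_k(\lfloor2^kU_r\rfloor,Y^{r-1})$. The event $\{r=t\}$ is determined by $Y^{t-1}$, and $U_t$ is uniform given $Y^{t-1}$. Thus $\EE_O|\xi_l-\zeta|\le2\epsilon$. By a), once $m\ge l$,
\[
\EE_{O_n}[\,|\xi_l-\zeta|;\ G_n]\le2\epsilon.
\]

For each $t\in[0,2n]$, apply Theorem~\ref{est}, part 3), with both the time origin and the start of the pause at $t$. The uncertainty at that origin is $k\log2\le cm$. Together with b), this shows that on $G_n$ the value $\lfloor2^kU_r\rfloor$ is recovered from $\bY$, except with $\PP_{O_n}$-probability $(2n+1)e^{-cm}+o(1)$. So for large $n$ there is a function $\hat\zeta$ of $\bY$ alone, with values in $[0,1]$, such that $\EE_{O_n}|\xi_l-\hat\zeta|\le9\epsilon$.

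Averaging over shifts contracts the $L^1$ norm. The averages of $\xi_l$ converge to $\xi_\infty$. Those of $\hat\zeta$ converge to a constant, because $\nu$ is ergodic. Hence $\Phi(O_n)\le18\epsilon$.

Each set $\{\Phi<1/i\}$ is therefore open and dense. Let $\chi$ run through a countable family whose span is dense in $L^1$ of the fixed law of $(U_0,Y^0)$. This gives a residual set ${\cal O}$ of schedules for which the time averages of every integrable function of $(U_t,Y^t)$ converge a.s.\ to its mean.

\emph{Step 3: Decoding.} For each $k$, let $\Psi_k(O)$ be the least error probability in estimating $(\lfloor2^kU_0\rfloor,M_1)$ from $\bY$. It is the infimum over $d$ of the least error probability based on $Y^d$. So it is upper semicontinuous, again by Theorem~\ref{law}, part 3).

Take $O\in{\cal O}$ and apply Step 1 with ${\cal G}=O$. By Theorem~\ref{est}, part 1), choose $a\ge k\log2$ with $0\le\II-\EE\,\imath_0^a\le c\epsilon/4$. Now use the hypothesis $\EE\jmath_0=H(\pi)=\II$. Under $\PP_O$, almost surely,
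\[
\frac{\Delta_{2n}^a}{n}\to2(\II-\EE\,\imath_0^a)\le\frac{c\epsilon}2,\qquad\frac{w_{2n}}n\to0.
\]
The second limit holds because the open times have a positive density. Thus $a+bw_r+\Delta_r^a\le cm$ on $G_n$, outside an event of probability $o(1)$. By a), the same is true under $\PP_{O_n}$, and then $A_r\le cm$ by Theorem~\ref{est}, part 2).

On $G_n$ the time $r\ge1$ is open, so $B_r$ contains $(\lfloor2^kU_0\rfloor,M_1)$. By b) and Theorem~\ref{est}, part 3), summed over the values of $r$,
\[
\Psi_k(O_n)\le6\epsilon+o(1)+(2n+1)e^{-cm}.
\]
Since ${\cal O}$ is dense, each set $\{\Psi_k<1/i\}$ is open and dense. Fix $O$ in all of these sets. Then $U_0$ and $M_1$ are functions of $\bY$. By stationarity the whole process is a factor of $\bY$. Hence it is ergodic and satisfies {\bf C2}. Theorem~\ref{law} gives {\bf C1}, the independence in {\bf C3}, and the stated laws of $\bY$ and $X_t$.

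\emph{Step 4: The encoder is deterministic.} By \eqref{conv},
\[
\II=H(\pi)\le I(\bM;Y_0|Y^{-1})\le I(\bM,U^0;Y_0|Y^{-1})=\II.
\]
Since $\II$ is finite, $Y_t$ is independent of $U^t$ given $(\bM,Y^{t-1})$, for every $t$. Hence $(Y_t)_{t\ge0}$ is independent of $U_0$ given $(\bM,Y^{-1})$. As $U_0$ is a function of $\bY$, it must be a function of $(\bM,Y^{-1})$. Finally, $(M_s)_{s>0}$ is independent of $(U_0,M^0,Y^{-1})$. So $U_0$, and with it $X_0$, is a function of $(M^0,Y^{-1})$.
\end{IEEEproof}

If ${\cal X}={\cal Y}$ is finite and $Y_t=X_t$, then $\II=H(\bY)$. Theorem~\ref{main} then says that every ergodic process of positive entropy has an i.i.d.\ factor with any prescribed marginal of that entropy. This is Sinai's theorem \cite{sinai}.

\section{Attainment in the Extremum Problems of Directed Information}\label{sec4}
\subsection{Existence of Capacity Achieving Codes}
For a measurable cost $\kappa:{\cal X}\times\Omega\to[0,\infty]$, the stationary feedback capacity problem is
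\begin{equation}\label{cap}
C^s(P)\triangleq\sup\big\{\II(p,\nu):\ \EE\,\kappa(X_0,Y^{-1})\le P\big\}.
\end{equation}

\begin{theorem}\label{capthm}
Suppose $0<C^s(P)<\infty$.
\begin{itemize}
\item[1)] Every causal exact code of mean cost at most $P$ has rate at most $C^s(P)$. Some such code has rate $C^s(P)$ if and only if the supremum in \eqref{cap} is attained.
\item[2)] If the channel and the cost are memoryless, then $C^s(P)$ is Shannon's capacity. A causal exact code attains it whenever a capacity achieving input law exists.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
1) The law of $\bY$ and the conditional law of $X_0$ given $Y^{-1}$ in a code form a stationary input distribution of the same cost. Apply \eqref{conv} and Theorem~\ref{main}. 2) For a memoryless channel, $I(X_0;Y_0|Y^{-1})\le I(X_0;Y_0)$, with equality if $p$ does not depend on $\omega$.
\end{IEEEproof}

Part 2) covers every discrete memoryless channel (DMC) of positive capacity, and the white Gaussian channel with a power constraint. For a DMC without costs, the sources which can be sent at capacity can be identified. A source is \emph{Bernoulli} if it is isomorphic to an i.i.d.\ process. Two theorems of Ornstein \cite{ornstein} are used: factors of i.i.d.\ processes are Bernoulli, and Bernoulli processes of equal entropy rate are isomorphic.

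\begin{theorem}\label{dmc}
Consider a DMC of capacity $C>0$, and a stationary ergodic finite-alphabet source with $H(\bM)=C$.
\begin{itemize}
\item[1)] With feedback, the source has an exact code if and only if it is Bernoulli.
\item[2)] Call a code feedback-free if, given $(\bM,\bX)$, the outputs are independent with laws $q(\cdot|X_t)$. The source has a feedback-free exact code if and only if it is Bernoulli, $e^C$ is an integer, and some $e^C$ inputs have output laws with pairwise disjoint supports.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
In any exact code, $H(\bM,\bY)=H(\bY)$ by {\bf C2}. Also $H(M_1^n,Y_1^n)\ge H(M_1^n)+nH(Y_0|\bM,Y^{-1})$. With {\bf C1} this gives
\[
C=H(\bM)\le H(\bY)-H(Y_0|\bM,Y^{-1})\le H(Y_0)-H(Y_0|X_0)\le C.
\]
Equality throughout has three consequences. First, $\bY$ is i.i.d.; call its marginal $\nu$. Second, the row $\Xi\triangleq q(\cdot|X_0)$ is a function of $(\bM,Y^{-1})$, and hence of $\bY$. Third, the law of $X_0$ achieves capacity, so $\DD(\Xi\|\nu)=C$ a.s.\ by the Kuhn--Tucker conditions.

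1) The source is a factor of the i.i.d.\ process $\bY$, so it is Bernoulli. Conversely, map a Bernoulli source isomorphically to an i.i.d.\ source and apply Theorem~\ref{capthm}.

2) Let $Y'=(Y_t)_{t\ne0}$. In a feedback-free code, $Y_0$ has law $\Xi$ given $(\Xi,Y')$. Fix a typical value of $Y'$. Let $q_1,\ldots,q_l$ be the distinct values of $\Xi$ which have positive conditional probabilities $\alpha_1,\ldots,\alpha_l$. Given $Y'$, the row $\Xi$ is determined by $Y_0$, so these rows have disjoint supports. Since $\bY$ is i.i.d., $\nu=\sum_i\alpha_iq_i$. Hence $C=\DD(q_i\|\nu)=-\log\alpha_i$ for every $i$, and $l=e^C$. Conversely, map the source isomorphically to the uniform i.i.d.\ process on the $e^C$ inputs.
\end{IEEEproof}

In particular, on a binary symmetric or erasure channel with $0<C<\log2$, capacity is attained with feedback and is not attained without it.

\subsection{Decoding Delay at Capacity}
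For a DMC and an i.i.d.\ $\pi$ source, define the dispersion
\[
V\triangleq\operatorname{Var}\big(\log\pi(M_0)\big)+\min_p\operatorname{Var}\Big(\log\frac{q(Y_0|X_0)}{\nu(Y_0)}\Big),
\]
where the minimum is over the capacity achieving input laws. The lower bound below is a channel analogue of the square root obstruction for finitary codes \cite{harvey}.

\begin{theorem}\label{delay}
Consider a DMC and an i.i.d.\ finite-alphabet source with $H(\pi)=C>0$.
\begin{itemize}
\item[1)] There is an explicit causal exact code with $e(d)=O(d^{-1/2}\log^2d)$.
\item[2)] If $V>0$, every causal exact code satisfies $\limsup_{d\to\infty}e(d)\sqrt d\,\log d>0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
1) Let $p$ achieve capacity. Then $\bY$ is i.i.d., $\Gamma=\Omega$, and $\psi$ is a step function with at most $|{\cal X}|$ steps. By the Kuhn--Tucker conditions and Theorem~\ref{law}, the variables $\imath_t-C$ are bounded martingale differences, for every schedule.

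\emph{The schedule.} Fix an integer $N\ge\max(9,24b/c)$. For $j\ge j_0$ put
\[
m_j=N^j,\qquad L_j=\lceil m_j^2/j^3\rceil.
\]
Fix distinct output letters $y',y''$ of positive probability. The $j$th word consists of $y'$ followed by a run of $y''$. The length of the run is chosen so that the word has probability $\theta_j\in[\nu(y'')/(4L_j),\,1/(4L_j)]$. Take $j_0$ so large that these words exist, that they have lengths at most $L_j$, and that $\sum_{j\ge j_0}m_j/L_j\le1/2$.

Call $t$ a \emph{$j$-mark} if the $j$th word ends at time $t-1$, but at none of the $L_j$ preceding times. Close the $m_j$ times after each $j$-mark, for all $j\ge j_0$, and leave all other times open. Then $\nu(O)\ge1/2$.

Distinct $j$-marks are more than $L_j$ apart. Occurrences of a word cannot overlap, and disjoint occurrences are independent. So a given time is a $j$-mark with probability between $3\theta_j/4$ and $\theta_j$. A block of $L_j$ times therefore contains a $j$-mark with probability at least $\alpha=3\nu(y'')/16$. These events are independent for blocks starting $3L_j$ apart.

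\emph{The error probability.} Fix $k$ and a large $j$, and put
\[
n_j=3L_j\lceil\alpha^{-1}\log m_j\rceil\asymp m_j^2/j^2.
\]
Let $r$ be the first nonnegative mark of level at least $j$. Then $\nu(r>n_j)\le1/m_j$. The probability of an $i$-mark in $[-2m_i,m_i]$, for some $i\ge j$, is at most $\sum_{i\ge j}m_i/L_i=O(j^3/m_j)$. Outside these two events, $m_j<r\le n_j$, the time $r$ starts an $m_j$-pause, and times in $[-m_j,r]$ are closed only by marks of level below $j$.

If marks of level below $j$ close $x$ consecutive times, then
\[
x\le\sum_{j_0\le i<j}m_i\,(x/L_i+2)\le x/2+4m_{j-1}.
\]
So $x\le8m_{j-1}<m_j$, and hence $w_r\le8m_{j-1}$. It follows that $bw_r\le cm_j/3$ and $\sigma_r\ge1$. In particular, $B_r$ contains $(Z,M_1)$.

Take $a=cm_j/3$. We have $\imath_t^a=\imath_t$ unless $U_t$ is within $e^{-a}$ of a jump of $\psi$. The probability that this happens for some $0\le t<n_j$ is at most $2|{\cal X}|n_je^{-a}$. Apply Azuma's inequality to the sums of $\jmath_t-C$ and of $C-\imath_t$ over all subintervals of $[0,n_j]$. For a constant $c'>0$, this gives
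\[
\PP_O(\Delta_{n_j}^a>cm_j/3)\le2|{\cal X}|n_je^{-a}+2(n_j+1)^2e^{-c'j^2}=o(1/m_j).
\]
Outside the exceptional events, Theorem~\ref{est}, part 2), gives $A_r\le cm_j$. By part 3), $(Z,M_1)$ is then recovered from $Y^{n_j+m_j}$, with an additional error probability of at most $(n_j+1)e^{-cm_j}$. The total error probability is $O(j^3/m_j)$.

Letting $j\to\infty$ shows that $\Psi_k(O)=0$ for all $k$. So the code is causal and exact, as in the proof of Theorem~\ref{main}. Given $d$, take the largest $j$ with $n_j+m_j\le d$. Then $j\asymp\log d$ and $m_j\asymp j\sqrt d$, which gives the bound on $e(d)$.

2) By the proof of Theorem~\ref{dmc}, $\bY$ is i.i.d.\ and the law of $X_t$ achieves capacity. Put $\imath_t=\log(q(Y_t|X_t)/\nu(Y_t))$ and $S_n=\sum_{t=1}^n(\jmath_t-\imath_t)$. By {\bf C1}, {\bf C3} and Bayes' rule,
\[
0\le-\log\PP(M_1^n|Y^n)=S_n+\Lambda,\qquad\Lambda\triangleq\log\frac{\PP(Y_1^n|\bM,Y^0)}{\PP(Y_1^n|M_1^n,Y^0)}.
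\]
Since $\EE e^{-\Lambda}\le1$, we have $\EE\Lambda^-\le1$. Therefore $H(M_1^n|Y^n)\ge\EE S_n^+-1$.

Reveal the source first and the outputs afterwards. This represents $S_n$ as a sum of $2n$ bounded martingale differences. Thus $\EE S_n=0$, $\EE S_n^2\ge nV$ and $\EE S_n^4=O(n^2)$. By H\"older's inequality,
\[
2\,\EE S_n^+=\EE|S_n|\ge(\EE S_n^2)^{3/2}(\EE S_n^4)^{-1/2}\ge c''\sqrt n
\]
for a constant $c''>0$. If $e(d)=o(1/(\sqrt d\log d))$, Fano's inequality gives $H(M_0|Y^d)=o(d^{-1/2})$. Then \eqref{equiv} gives $H(M_1^n|Y^n)=o(\sqrt n)$, a contradiction.
\end{IEEEproof}

\subsection{Nonexistence for Gaussian Channels with Colored Noise}
Consider the channel
\[
Y_t=X_t+\sum_{i\ge0}h_iW_{t-i},\qquad\EE X_t^2\le P,\quad P>0.
\]
The $W_t$ are i.i.d.\ standard normal. The function $h(z)=\sum_ih_iz^i$ is real rational, with no zeros or poles in the closed unit disc. If $h$ is not constant, the channel law depends on past inputs. Condition {\bf C1} now requires that $W_t$ be independent of $(\bM,X^t,W^{t-1})$. Kim \cite{kim10} showed that the feedback capacity is
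\begin{equation}\label{kim}
C^f(P)=\sup\ \frac12\int\log\frac{|G|^2+S}{|h|^2}.
\end{equation}
The supremum is over real-coefficient functions $G$ in the Hardy space $H^2$ with $G(0)=h_0$, and spectral densities $S$, subject to $\int(|G-h|^2+S)\le P$. Integrals are over the unit circle with normalized measure.

The vanishing of the optimal $S$ for nonwhite rational spectra is known \cite{fay,su}, and a short argument is included for completeness. The role of this component in carrying information is discussed in \cite{ckl}.

\begin{theorem}\label{gauss}
This channel has an exact code of rate $C^f(P)$ if and only if $h$ is constant.
\end{theorem}

\begin{IEEEproof}
For constant $h$, apply Theorem~\ref{capthm}. Conversely, take an exact code of rate $C^f(P)$. Write $Y_t=\sum_iG_iW_{t-i}+V_t$, with $V_t$ orthogonal to the noise. By {\bf C1}, $G\in H^2$ and $G_0=h_0$. Let $S$ be the density of the absolutely continuous part of the spectral measure of $(V_t)$. Then $\int S\le\EE V_0^2\le P-\int|G-h|^2$.

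By {\bf C2}, $H(\bM)\le\liminf n^{-1}I(\bM;Y_1^n)$. By {\bf C1}, the differential entropy of $Y_1^n$ given $\bM$ is at least $\frac n2\log(2\pi eh_0^2)$, and $\log h_0^2=\int\log|h|^2$. The Gaussian entropy bound and Szeg\H{o}'s theorem therefore bound $H(\bM)$ by the objective in \eqref{kim}. So $(G,S)$ is a maximizer. It uses the full power, which forces $\int S=\EE V_0^2$.

If $S=0$, then $\bY$ is a function of the noise, which is independent of $\bM$ by {\bf C1}. This contradicts {\bf C2}, since the rate is positive. So $S\ne0$. Optimality in $S$ gives the water-filling form $|G|^2+S=\max(\theta,|G|^2)$, for some $\theta>0$.

For $i\ge1$, replace $G$ by $G+\epsilon z^i$, and rescale $S$ to keep the power fixed. Differentiation at $\epsilon=0$ is justified because $|G|^2+S\ge\theta$. It gives
\[
\int\frac{G\bar z^{\,i}}{|G|^2+S}=\frac1\theta\int(G-h)\bar z^{\,i}.
\]
Hence $\Theta\triangleq G\big(1-\theta/(|G|^2+S)\big)$ has the Fourier coefficients $h_i$ at all $i\ge1$, and it vanishes on $\{S>0\}$. Multiply $\Theta$ by the denominator of $h$. The product is an $L^2$ function whose frequencies are bounded above, and which vanishes on a set of positive measure. By the uniqueness theorem of F.\ and M.\ Riesz, it is zero. Thus $\Theta=0$, and $h_i=0$ for all $i\ge1$.
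\end{IEEEproof}

\subsection{Existence of Rate Distortion Achieving Codes with Feedforward}
Now let $\bY$ be the source, $\bM$ its description and $\bX$ its reproduction. With feedforward, the decoder knows $Y^{t-1}$ when it produces $X_t$ \cite{venkat}.

\begin{theorem}\label{ff}
Let $\bY$ be a stationary ergodic source on a Polish space. Let $\tilde q(dx|y^0)$ be a test channel into a Polish space, with $R\triangleq I(X_0;Y_0|Y^{-1})\in(0,\infty)$. Let $\pi$ be a distribution on a finite set with $H(\pi)=R$. Then there are measurable maps $g$ and $f$ such that
\begin{itemize}
\item[1)] the description $M_t=g(T^t\bY)$ is i.i.d.\ $\pi$;
\item[2)] the reproduction $X_t=f(M^t,Y^{t-1})$ has law $\tilde q(\cdot|Y^t)$ given $Y^t$.
\end{itemize}
In particular, the code has exactly the rate of the test channel, and the same mean value of every single-letter distortion.
\end{theorem}

\begin{IEEEproof}
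Disintegrate the joint law of $(Y^{-1},X_0,Y_0)$ as $\nu(d\omega)\,p(dx|\omega)\,q(dy|x,\omega)$. Then $(p,\nu)$ is a stationary input distribution for $q$, with $\II=R$. Apply Theorem~\ref{main}.
\end{IEEEproof}

For example, an i.i.d.\ standard Gaussian source has a stationary feedforward code with one bit per sample and mean square error exactly $1/4$. No such code exists without feedforward \cite{mao}.

\section{Conclusion}
For channels on Polish spaces without memory of past inputs, every finite positive directed information rate of a stationary input distribution is the rate of a causal exact code. When the stationary feedback capacity is finite and positive, an optimal causal code therefore exists precisely when a maximizing distribution does. For discrete memoryless channels of positive dispersion, the optimal delay exponent at capacity is $1/2$. The general theorem gives no rate of decay, and the encoder needs noiseless feedback and a register of unlimited precision. Colored Gaussian noise shows that input memory can prevent attainment. Which finite-state channels with input memory attain their feedback capacity remains open.

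\end{document}
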